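\documentclass[a4paper,12pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }
{\ \rule{0.75em}{0.75em}\smallskip}

\newcommand{\xd}{x^{\dag}}
\newcommand{\yd}{y^{\delta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{T^{\rm ran}}
\newcommand{\Td}{T^{\rm det}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{center}
\Large\bf The operator complexity of Morozov's discrepancy

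principle for compressible solutions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip
\begin{quote}
{\bf Abstract.} Let $A$ be a linear operator from $\ell_2$ to a Hilbert space with $\|A\|\le1$, and let the data of $Ax=y$ have noise level $\delta$. We determine, up to logarithmic factors, the worst-case number of applications of $A$ and $A^*$ needed to reach a discrepancy $\tau\delta$, $\tau>1$, for every class of solutions defined by a bound on the sorted coefficients. For randomized methods it is the least $k$ such that the best $k$-term approximation error is at most $k\delta$. On $\ell_p$-balls, $0<p<2$, this gives $\delta^{-2p/(2+p)}$. For $p<1$ this improves on the rate $\delta^{-2/3}$ recently shown to be optimal on the $\ell_1$-ball. Deterministic methods, on the other hand, gain at most a logarithmic factor over the convex hull of the class, so their exponent stays at $2/3$ for all $p\le1$. The bounds do not depend on the dimension and need no restricted isometry or source condition. The radius of an $\ell_1$-ball constraint can be selected at the cost of one more logarithm. Only operator applications are counted; the auxiliary work of our randomized method is exponential in $k$.
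\end{quote}

\section{Introduction}

We consider an ill-posed operator equation
\begin{equation}\label{eq:op}
Ax=y,
\end{equation}
where $A:\ell_2\to Y$ is linear and bounded, $Y$ is a real Hilbert space, and the equation is scaled so that $\|A\|\le1$. A solution $\xd$ is to be approximated from data $\yd$ with $\|A\xd-\yd\|\le\delta$. Following Morozov's discrepancy principle, we fix $\tau>1$ and accept an approximation $\hat x$ once
\begin{equation}\label{eq:mor}
\|A\hat x-\yd\|\le\tau\delta .
\end{equation}
In large problems, the cost of reaching \eqref{eq:mor} is usually measured by the number of applications of $A$ and $A^*$.

For sparse $\xd$, Ding and Han \cite{DH19,DH20} use the non-convex penalty $\alpha\|x\|_{\ell_1}-\beta\|x\|_{\ell_2}=\alpha\mathcal R_\eta(x)$, where
\[ \mathcal R_\eta(x)=\|x\|_{\ell_1}-\eta\|x\|_{\ell_2},\qquad 0\le\eta=\beta/\alpha\le1 . \]
In \cite{DH20} they replace soft thresholding by the projection onto an $\ell_1$-ball $B_R$, as in \cite{DFL08}, and choose $R$ by the discrepancy principle. The observed speed-ups are large. They also point to the non-convex ball $B_R'=\{x\mid\mathcal R_\eta(x)\le R\}$ as the natural constraint, but set it aside as too difficult. Their work raises two questions. How far can the acceleration be taken? And can a method become faster by using a non-convex description of sparsity in place of the $\ell_1$-ball? We answer both questions, up to logarithmic factors, in terms of operator applications.

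\subsection{Some known complexity bounds}

If we only know that $\|\xd\|_{\ell_2}\le R$, conjugate gradient methods reach \eqref{eq:mor} in $O(R/\delta)$ steps, and no deterministic method is faster \cite{N92}. For bounds in terms of the condition number, randomization does not help either \cite{DEM26,S26}, although it does help for the backward error \cite{DMMM26}.

If $\xd\in B_R$, the standard bounds for least squares on $B_R$ are $O(R^2/\delta^2)$ for the projected gradient method and $O(R/\delta)$ for its accelerated form \cite{BT09}. Whether the second bound can be improved was part of an open problem of Guzm\'an \cite{G15}. Ouyang \cite{O26} recently obtained the optimal order $(R/\delta)^{2/3}$. Near-optimal results for general smooth convex functions are in \cite{L26,MBGM26}. These works concern convex balls.

If $\xd\in\R^d$ has $k$ nonzero entries, a random sketch with $O(k\log(d/k))$ rows suffices \cite{M23}, and each row costs one application of $A^*$. Used in this way, sketching treats all other entries of $\xd$ as noise, so they must have norm $O(\delta)$. On the $\ell_p$-ball with $p<1$ this leads to the exponent $2p/(2-p)$. The best exponent we can extract from the literature is therefore $\min\{2/3,\,2p/(2-p)\}$.

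\subsection{Contribution and organization}

For $x\in\ell_2$, let $x_1^*\ge x_2^*\ge\cdots$ be the sorted moduli of its entries, and let
\[ \sigma_k(x)=\Big(\sum_{i>k}(x_i^*)^2\Big)^{1/2} \]
be its best $k$-term approximation error. A nonnegative, nonincreasing sequence $a\in\ell_2$ defines the class
\[ \X(a)=\{x\in\ell_2\mid x_i^*\le a_i\ \text{for all }i\}, \]
which in general is not convex.

\begin{definition}\label{def:T}
A pair $(A,\yd)$ is admissible for $\X\subset\ell_2$ if $\|A\|\le1$ and $\|A\xd-\yd\|\le\delta$ for some $\xd\in\X$. A method is given $\yd$, $\delta$, $\tau$ and $\X$. It may evaluate $Av$ and $A^*w$ at adaptively chosen $v\in\ell_2$ and $w\in Y$. All other operations are exact and free. We denote by $\Td(\X,\delta)$ the least number of applications with which a deterministic method achieves \eqref{eq:mor} for all admissible pairs. For randomized methods we require success with probability at least $2/3$ for each admissible pair, and write $\Tr(\X,\delta)$.
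\end{definition}

Put
\begin{align*}
k_r(a,\delta)&=\min\{k\ge1\mid \sigma_k(a)\le k\delta\},\\
k_d(a,\delta)&=\min\{k\ge1\mid a_1+\cdots+a_k+\sqrt k\,\sigma_k(a)\le k^{3/2}\delta\}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $Y$ be infinite dimensional. There is a constant $C$, depending only on $\tau$, such that for every $a$ as above and every $\delta>0$, with $L=\ln(3+\|a\|_{\ell_2}/\delta)$,
\begin{align}
\frac{k_r(a,\delta)}{C}-1&\le\Tr(\X(a),\delta)\le C\,k_r(a,\delta)\,L^4,\label{eq:ran}\\
\frac{k_d(a,\delta)}{CL}-1&\le\Td(\X(a),\delta)\le C\,k_d(a,\delta).\label{eq:det}
\end{align}
The upper bounds hold for every $Y$, and the one in \eqref{eq:det} also holds for the convex hull of $\X(a)$. The lower bounds already hold for finite rank operators and exact data.
\end{theorem}

The main result is the upper bound in \eqref{eq:ran}. Since $k_r$ is comparable to $\min_{k\ge1}(k+\sigma_k(a)/\delta)$, it says that the cost of sketching the $k$ large entries and the cost of conjugate gradients on the remainder \emph{add}, although the positions of the large entries are unknown. The method need not know $a$, apart from a bound on its norm (Remark \ref{rem:adapt}). By \eqref{eq:det}, such a gain is not available to the algorithms of \cite{DH20} or to any other deterministic method, whatever penalty or rule for $R$ it uses.

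Below, $\approx$ denotes equality up to constants depending on $\tau$ and $p$, and up to powers of $\ln(D/\delta)$. We assume $\dim Y=\infty$.

\begin{corollary}\label{cor:p}
Let $0<p<2$, $D\ge4\delta$ and $\X=\{x\mid\|x\|_{\ell_p}\le D\}$. Then
\[ \Tr(\X,\delta)\approx(D/\delta)^{\frac{2p}{2+p}},\qquad
\Td(\X,\delta)\approx(D/\delta)^{\max\{\frac23,\frac{2p}{2+p}\}} . \]
The same holds for the weak $\ell_p$-ball. The exponent $2/3$ persists for deterministic methods on the $1$-sparse vectors of norm at most $D$.
\end{corollary}

For $p=1/2$, for example, the exponent drops from $2/3$ to $2/5$. For the non-convex ball of \cite{DH20} we obtain the following.

\begin{corollary}\label{cor:eta}
Let $0\le\eta\le1$, $4\delta\le R\le D$ and $\X=B_R'\cap\{x\mid\|x\|_{\ell_2}\le D\}$. Then, uniformly in $\eta$ and with $R/0=\infty$,
\[ \Tr(\X,\delta)\approx\Big(\frac R\delta\Big)^{2/3},\qquad
\Td(\X,\delta)\approx\Big(\frac{\min\{D,R/(1-\eta)\}}{\delta}\Big)^{2/3}. \]
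\end{corollary}

These are bounds on operator applications and not on running time. Our randomized method handles exponentially many candidate vectors, so we report no numerical experiments. Its output need not lie in $\X$, and it is not claimed to minimize a non-convex functional. The output can, however, be kept in any closed convex set containing $\xd$. This yields a convergent regularization method for injective $A$ and $\xd\in\ell_1$ (Theorem \ref{thm:radius}).

The paper is organized as follows. Section \ref{sec:pre} introduces a projected form of the discrepancy principle. Section \ref{sec:ran} gives the randomized method and the choice of the radius. Section \ref{sec:det} gives the deterministic method, whose rate on the $\ell_1$-ball is that of \cite{O26}. Section \ref{sec:low} proves the lower bounds and completes the proofs of the results above.

\section{Preliminaries}\label{sec:pre}

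An unmarked norm is a Hilbert space norm or an operator norm. The letter $C$ denotes constants that depend only on $\tau$, unless stated otherwise.

Let $K\subset\ell_2$ be a known closed convex set containing $\xd$, for instance $\ell_2$ or $B_R$. For a finite dimensional subspace $W\subset Y$ with orthogonal projection $\Pi_W$, define
\[ K(W)=\{x\in K\mid\|\Pi_W(Ax-\yd)\|\le\delta\},\qquad q_W(x)=(I-\Pi_W)(Ax-\yd). \]
The set $K(W)$ is closed and convex, contains $\xd$, and shrinks as $W$ grows. It is known as soon as $A^*$ has been applied to a spanning set of $W$.

\begin{lemma}\label{lem:cut}
Let $W\subset W'$, and let $w\in W'$ be a unit vector orthogonal to $W$. Then
\[ |\ip{w}{q_W(x)}|\le\delta+\dist(x,K(W'))\qquad\forall\,x\in\ell_2 . \]
\end{lemma}
\begin{proof}
For $x'\in K(W')$ we have $\ip{w}{q_W(x)}=\ip{w}{Ax'-\yd}+\ip{w}{A(x-x')}$. The two terms are bounded by $\delta$ and $\|x-x'\|$.
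\end{proof}

The next lemma is the source of acceleration. It rests on the orthogonality of residuals, as do Craig's method and conjugate gradients.

\begin{lemma}\label{lem:avg}
Let $W_1\subset\cdots\subset W_n$, $u_j\in K(W_j)$ and $q_j=q_{W_j}(u_j)$. Suppose that $q_j\in W_{j+1}$ for $j<n$ and $\|q_j\|\le b$ for all $j$. Then $\bar u=n^{-1}\sum_ju_j$ lies in $K$, and
\[ \|A\bar u-\yd\|\le\delta+b/\sqrt n . \]
\end{lemma}
\begin{proof}
Each residual $Au_j-\yd$ is the sum of $q_j$ and a vector of norm at most $\delta$. For $i<j$ we have $q_i\in W_j$ and $q_j\perp W_j$. Hence $\|\sum_jq_j\|\le b\sqrt n$.
\end{proof}

We write $K_t=K(W_t)$ and denote the metric projection onto $K_t$ by $\mathbb P_t$. Recall that
\begin{equation}\label{eq:proj}
\ip{x-\mathbb P_tz}{\mathbb P_tz-z}\ge0,\qquad \|x-\mathbb P_tz\|^2+\|\mathbb P_tz-z\|^2\le\|x-z\|^2\qquad\forall\,x\in K_t .
\end{equation}

\section{The randomized projection method via weighted majority}\label{sec:ran}

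If the $k$ largest entries of $\xd$ were known, we could collect them in a vector $z$ and use the points $\mathbb P_tz$. By \eqref{eq:proj}, their squared movements would sum to at most $\sigma_k(\xd)^2$. We shall follow a finite family of guesses for $z$ simultaneously. A few random vectors in $Y$ will then either discredit half of the guesses or produce a point with a small residual.

\subsection{A finite family of candidates}

Fix integers $k,N\ge1$ and numbers $0<\rho\le D$ with $\|\xd\|\le D$. Put
\[ \theta=\rho^2/D,\qquad J=\lceil(D/\rho)^4\rceil,\qquad\Gamma=\theta\mathbb Z\cap[-D,D]. \]
An \emph{instruction} is a triple $(t,j,g)\in\{1,\dots,N\}\times\{1,\dots,J\}\times\Gamma$. A \emph{script} is a list of at most $k$ instructions. The set $\mathcal S$ of scripts satisfies
\begin{equation}\label{eq:count}
|\mathcal S|\le(1+NJ|\Gamma|)^k .
\end{equation}

Each script $s$ carries a vector $z$, initially $0$. In round $t$ it executes, in the listed order, its instructions with first entry $t$. To execute $(t,j,g)$, it finds the index $i$ of the $j$-th largest nonzero entry, in modulus, of $\mathbb P_tz-z$, and replaces $z$ by $z+ge_i$. Ties go to the smaller index, and the instruction is skipped if there is no such entry. The script then proposes the point $x_t^s=\mathbb P_tz$.

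Indices are thus named by their rank at the time they first matter, and this removes the dimension from \eqref{eq:count}. Introducing coordinates only when they appear is an idea from learning with infinitely many attributes \cite{B92}.

\begin{lemma}\label{lem:script}
Let $K_1\supset\cdots\supset K_{N+1}$ be closed convex sets containing $\xd$. There is a script $s$ such that $\dist(x_t^s,K_{t+1})>\rho$ for at most $6k+\sigma_k(\xd)^2/\rho^2$ values of $t\le N$.
\end{lemma}
\begin{proof}
Let $H$ be the index set of $k$ largest entries of $\xd$, and let $\sigma=\sigma_k(\xd)$. Let $\tilde x_i\in\Gamma$ be $\xd_i$ rounded toward zero. Start with $z=0$ and $I=H$. In each round $t=1,\dots,N+1$, as long as some $i\in I$ has $|(\mathbb P_tz)_i|>\theta$, add $\tilde x_ie_i$ to $z$ and remove $i$ from $I$.

At all times $z$ vanishes on $I$, and $\|\mathbb P_tz-z\|\le\|\xd-z\|\le D$. So $\mathbb P_tz-z$ has at most $D^2/\theta^2\le J$ entries of modulus greater than $\theta$, and the chosen entry is one of them. The first $N$ rounds are therefore the execution of a script.

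Let $z_t$ and $I_t$ be the values at the end of round $t$, and put $x_t=\mathbb P_tz_t$ and $d_t=\|x_t-z_t\|^2$. The entries of $x_t$ on $I_t$ are bounded by $\theta$. By \eqref{eq:proj},
\begin{align*}
d_t&\le\|\xd-z_t\|^2-\|\xd-x_t\|^2
\le\sigma^2+k\theta^2+\sum_{i\in I_t}\big((\xd_i)^2-(\xd_i-x_{t,i})^2\big)\\
&\le\sigma^2+k\theta^2+2k\theta D\le\sigma^2+3k\rho^2 .
\end{align*}
The increment $\Delta_t=z_{t+1}-z_t$ is supported in $I_t$, so $|\ip{\Delta_t}{x_t-z_t}|\le\theta\|\Delta_t\|_{\ell_1}$. We write $x_{t+1}-z_{t+1}=(x_{t+1}-x_t-\Delta_t)+(x_t-z_t)$ and use \eqref{eq:proj} with $x=x_{t+1}\in K_t$. This gives
\[ d_{t+1}\ge d_t+\|x_{t+1}-x_t-\Delta_t\|^2-2\theta\|\Delta_t\|_{\ell_1}. \]
Since $\sum_t\|\Delta_t\|_{\ell_1}\le kD$, summation yields
\[ \sum_{t=1}^N\|x_{t+1}-x_t-\Delta_t\|^2\le\sigma^2+5k\rho^2 . \]
At most $k$ of the $\Delta_t$ are nonzero. Any other round with $\dist(x_t,K_{t+1})>\rho$ contributes more than $\rho^2$ to the sum.
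\end{proof}

\subsection{Filtering the residuals}

We cannot afford to compute the residual of every script. Linear combinations of the residuals, however, are cheap. Let $q_s=q_W(x^s)$ for known points $x^s$, $s\in\mathcal S$. Then, for scalars $c_s$ and for $w\perp W$,
\begin{equation}\label{eq:access}
\begin{aligned}
\sum_sc_sq_s&=(I-\Pi_W)\Big(A\sum_sc_sx^s-\yd\sum_sc_s\Big),\\
\ip{w}{q_s}&=\ip{A^*w}{x^s}-\ip{w}{\yd}.
\end{aligned}
\end{equation}
One application of $A$ gives a combination, and one application of $A^*$ gives all the inner products.

Let $\mu$ be a probability on $\mathcal S$, let $\gamma>0$ and $B\ge2$, and let $\varepsilon'\in(0,1)$. Let $r$ be the least odd integer with $r\ge\log_2(B^2/\varepsilon')$, and put $m=\lceil7r\ln B\rceil$. The \emph{filter} starts with $U_0=\mathcal S$. For $l=0,\dots,m-1$ it draws independent standard normal variables $g_s$ and sets
\[ \Sigma_l=\sum_{s\in U_l}\mu_s\,q_s\otimes q_s,\qquad v_l=\Sigma_l^{(r-1)/2}\sum_{s\in U_l}\sqrt{\mu_s}\,g_sq_s,\qquad w_l=\frac{v_l}{\|v_l\|}, \]
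\[ U_{l+1}=\{s\in U_l\mid|\ip{w_l}{q_s}|\le\gamma\}. \]
Here $w_l=0$ if $v_l=0$. All $w_l$ are orthogonal to $W$. By \eqref{eq:access}, the filter costs $m(r+1)$ applications, including those that give $A^*w_l$.

The analysis adapts a potential argument from fast robust mean estimation \cite{DKPP22,DHL19,JLT20}.

\begin{lemma}\label{lem:filter}
Suppose that $\|q_s\|\le B\gamma$ for all $s$. With probability at least $1-\varepsilon'$, the set $U=U_m$ satisfies
\[ \Big\|\sum_{s\in U}\mu_sq_s\Big\|\le16\gamma\sqrt{\mu(U)} . \]
\end{lemma}
\begin{proof}
We may assume $\gamma=1$. Define $\Sigma_m$ like the other $\Sigma_l$, and put $\Psi_l=\tr\Sigma_l^{r+1}$. We have $0\preceq\Sigma_{l+1}\preceq\Sigma_l$. If $f$ is a unit eigenvector of $\Sigma_{l+1}$ with eigenvalue $\lambda$, Jensen's inequality gives $\ip{f}{\Sigma_l^rf}\ge\ip{f}{\Sigma_lf}^r\ge\lambda^r$. Consequently, with $h_s=\ip{q_s}{\Sigma_l^rq_s}$,
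\[ \Psi_{l+1}\le\tr(\Sigma_l^r\Sigma_{l+1})=\sum_{s\in U_{l+1}}\mu_sh_s,\qquad\Psi_l=\sum_{s\in U_l}\mu_sh_s . \]

Condition on $U_l$. The vector $v_l$ is centered Gaussian with covariance $\Sigma_l^r$. Put $S=\tr\Sigma_l^r$, and suppose $S>0$, since otherwise $\Psi_{l+1}=0$. If $h_s\ge64S$, then $|\ip{v_l}{q_s}|>2\sqrt S$ with probability at least $0.8$. By Markov's inequality, $\|v_l\|>2\sqrt S$ with probability at most $1/4$. So $s$ is removed with probability at least $1/2$. If $h_s<64S$, then $h_s\le h_s/2+32S$. It follows that
\[ \E[\Psi_{l+1}\mid U_l]\le\tfrac12\Psi_l+32\tr\Sigma_l^r\le\tfrac34\Psi_l+\tfrac14\,128^rB^2 . \]
The last step uses $32\lambda^r\le\frac14\lambda^{r+1}+\frac14128^r\lambda$ for $\lambda\ge0$, and $\tr\Sigma_l\le B^2$.

Since $\Psi_0\le B^{2r+2}$ and $(3/4)^m\le B^{-2r}$, we obtain $\E\Psi_m\le(1+128^r)B^2\le128^{r+1}B^2$. Thus $\|\Sigma_m\|>256$ with probability at most $2^{-r-1}B^2\le\varepsilon'$. Finally, for a unit vector $f$, the Cauchy--Schwarz inequality gives $\ip{f}{\sum_{s\in U}\mu_sq_s}^2\le\mu(U)\ip{f}{\Sigma_mf}$.
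\end{proof}

\subsection{The algorithm and its cost}

Given $k$, $D$ and $\varepsilon$, let $N$ be the least positive integer such that
\begin{equation}\label{eq:N}
N\ge4k\ln(1+NJ|\Gamma|)+17k+\frac{46^2k}{(\tau-1)^2},
\end{equation}
where $J$ and $\Gamma$ are formed with $\rho=\delta\sqrt k$. Set
\[ \gamma=\rho+\delta,\qquad B=1+(k+1)D/\rho,\qquad\varepsilon'=\varepsilon/N . \]
The method is stated as Algorithm \ref{alg:ran}. Its weights are updated by the weighted majority rule \cite{LW94}.

\begin{algorithm}[ht]
\caption{Randomized projection method}
\label{alg:ran}
\begin{algorithmic}
\STATE Set $W_1=\{0\}$ and give every script the weight $1$.
\FOR{$t=1,\dots,N$}
\STATE Compute the proposals $x_t^s\in K_t$, and normalize the weights to a probability $\mu$.
\STATE Run the filter on $q_s=q_{W_t}(x_t^s)$ to get $w_0,\dots,w_{m-1}$ and $U$.
\STATE Set $W_{t+1}=W_t+\spn\{w_0,\dots,w_{m-1}\}$, and halve the weight of each $s\notin U$.
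\IF{$\mu(U)\ge1/2$}
\STATE Call the round \emph{good} and set $u_t=\mu(U)^{-1}\sum_{s\in U}\mu_sx_t^s$.
\STATE Compute $q_{W_t}(u_t)$, apply $A^*$ to it, and add it to $W_{t+1}$.
\ENDIF
\ENDFOR
\STATE Return the average $\hat x$ of the $u_t$ over the good rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ran}
Let $D\ge4\delta$, $1\le k\le4D/\delta$, $0<\varepsilon\le1/3$ and $\Lambda=\ln(D/(\delta\varepsilon))$. Algorithm \ref{alg:ran} uses at most $Ck\Lambda^4$ applications of $A$ and $A^*$. If
\[ \xd\in K,\qquad\|\xd\|\le D,\qquad\sigma_k(\xd)\le k\delta, \]
then with probability at least $1-\varepsilon$ it returns $\hat x\in K$ satisfying \eqref{eq:mor}.
\end{theorem}
\begin{proof}
We have $\delta\le\rho\le2\sqrt{D\delta}\le D$ and $kJ|\Gamma|\le24(D/\delta)^7$. Hence \eqref{eq:N} gives $N\le Ck\Lambda$. It follows that $r\le C\Lambda$ and $m\le C\Lambda^2$, which proves the bound on the cost.

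If $s\notin U$ in round $t$, then $|\ip{w_l}{q_s}|>\rho+\delta$ for some $l$. By Lemma \ref{lem:cut}, $\dist(x_t^s,K_{t+1})>\rho$. We apply Lemma \ref{lem:script} to the sets $K_t$ of the actual run. Since $\sigma_k(\xd)^2\le k\rho^2$, the weight of some script is halved at most $7k$ times.

The total weight never increases. In a round that is not good, it is multiplied by at most $3/4$. If there are $n'$ such rounds, then $2^{-7k}\le|\mathcal S|(3/4)^{n'}$, so $n'\le4\ln|\mathcal S|+17k$. By \eqref{eq:count} and \eqref{eq:N}, the number $n$ of good rounds is at least $46^2k/(\tau-1)^2$.

Every script has $\|z\|\le kD$. So $\|x_t^s-\xd\|\le(k+1)D$ by \eqref{eq:proj}, and $\|q_s\|\le(k+1)D+\delta\le B\gamma$. With probability at least $1-\varepsilon$, the conclusion of Lemma \ref{lem:filter} holds in all rounds. In each good round we then have $u_t\in K_t$ and, since $q_{W_t}$ is affine,
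\[ \|q_{W_t}(u_t)\|\le16\sqrt2\,\gamma\le46\,\delta\sqrt k . \]
Lemma \ref{lem:avg}, applied to the good rounds, gives $\|A\hat x-\yd\|\le\delta+46\,\delta\sqrt{k/n}\le\tau\delta$.
\end{proof}

\begin{remark}\label{rem:adapt}
The value of $k$ need not be known. Run Algorithm \ref{alg:ran} with $k=1,2,4,\dots$, and stop when \eqref{eq:mor} holds. Let $k^\dag$ be the least $k\ge1$ with $\sigma_k(\xd)\le k\delta$; note that $2k^\dag\le4D/\delta$. With probability at least $1-\varepsilon$, the procedure stops after at most $Ck^\dag\Lambda^4$ applications.
\end{remark}

\subsection{Determination of the radius $R$}

A small discrepancy alone does not regularize \eqref{eq:op}. We also need to control a penalty. Let
\[ \Omega(x)=\|x\|_{\ell_1}-\eta\ip ux,\qquad0\le\eta<1,\quad\|u\|\le1 . \]
For $\eta=0$ this is the $\ell_1$-norm. For $u=x'/\|x'\|$ it is the convex majorant of $\mathcal R_\eta$ obtained by linearizing the concave term at $x'$, as is done in each step of the algorithm of \cite{DH19}.

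\begin{theorem}\label{thm:radius}
Let $k,D,\varepsilon,\Lambda$ be given as in Theorem \ref{thm:ran}, and suppose that $\|\xd\|_{\ell_1}\le D$ and $\sigma_k(\xd)\le k\delta$. With at most $C(\tau,\eta)k\Lambda^5$ applications, and without knowing $\Omega(\xd)$, one can find $\hat x$ such that, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:reg}
\Omega(\hat x)\le\Omega(\xd),\qquad\|A\hat x-\yd\|\le\tau\delta .
\end{equation}
If $A$ is injective, any family of points satisfying \eqref{eq:reg} converges to $\xd$ in $\ell_1$ as $\delta\to0$. Here $\eta$ is fixed and $u$ may depend on $\delta$.
\end{theorem}
\begin{proof}
Put $\tau'=(1+\tau)/2$. To \emph{test} a radius $R$, run Algorithm \ref{alg:ran} with $\tau'$ and $K=\{\Omega\le R\}$. The test is passed if the algorithm returns a point with discrepancy at most $\tau'\delta$. If some $K_t$ is empty or no round is good, it is failed.

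Start with $R_-=0$ and $R_+=2D$, and test $R_+$. Then bisect, moving $R_+$ after a pass and $R_-$ after a failure, until $R_+-R_-\le(1-\eta)(\tau-\tau')\delta$. This takes at most $C(\tau,\eta)\Lambda$ tests. Divide the error probability $\varepsilon$ equally among them. With probability at least $1-\varepsilon$, every tested $R\ge\Omega(\xd)$ is passed, and then $R_-\le\Omega(\xd)$.

Let $x_+$ be the point returned for $R_+$, and set $\hat x=(R_-/R_+)x_+$. Then $\Omega(\hat x)\le R_-$. Since $\|x_+\|\le\|x_+\|_{\ell_1}\le R_+/(1-\eta)$, we have $\|\hat x-x_+\|\le(\tau-\tau')\delta$. This proves \eqref{eq:reg}.

Now let $\delta\to0$ and $h=\hat x-\xd$. By \eqref{eq:reg}, $h$ is bounded in $\ell_1$ and $Ah\to0$. By injectivity, $h\rightharpoonup0$ in $\ell_2$, and so $h\to0$ entrywise. Dominated convergence gives $\|\hat x\|_{\ell_1}-\|\xd\|_{\ell_1}-\|h\|_{\ell_1}\to0$. On the other hand, \eqref{eq:reg} gives $\|\hat x\|_{\ell_1}-\|\xd\|_{\ell_1}\le\eta\|h\|_{\ell_1}$. Hence $\|h\|_{\ell_1}\to0$.
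\end{proof}

If $\|\yd\|>\tau\delta$, we can shrink $\hat x$ toward $0$ until its discrepancy equals $\tau\delta$. This preserves \eqref{eq:reg} and meets the two-sided form of the principle used in \cite{DH20}. The usual convergence rates are also retained. If
\[ b\|x-\xd\|_{\ell_1}\le\|x\|_{\ell_1}-\|\xd\|_{\ell_1}+\varphi(\|Ax-y\|)\qquad\forall\,x\in\ell_1 \]
with $b>\eta$ and $\varphi$ nondecreasing (see \cite{FG18}), then \eqref{eq:reg} gives $(b-\eta)\|\hat x-\xd\|_{\ell_1}\le\varphi((\tau+1)\delta)$.

\section{The deterministic projection method via centroids}\label{sec:det}

We now replace the scripts by a log-concave weight. The comparison with a shifted prior in the proof below comes from sparse aggregation \cite{DT08,G13}. We also use Gr\"unbaum's inequality in the form given in \cite{LV07}: under a log-concave probability density on $\R^n$, every closed half-space containing the centroid has probability at least $1/e$.

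\begin{theorem}\label{thm:det}
Let $k\ge1$ and a bounded closed convex set $K$ be given. Suppose that $\xd\in K$ and
\begin{equation}\label{eq:Kfun}
\xd=x'+x'',\qquad\|x'\|_{\ell_1}+\sqrt k\,\|x''\|_{\ell_2}\le k^{3/2}\delta,
\end{equation}
for some unknown $x',x''$. A deterministic method finds $\hat x\in K$ satisfying \eqref{eq:mor} with at most $Ck$ applications.
\end{theorem}
\begin{proof}
Put $\rho=\delta\sqrt k$. Let $\xi_1,\xi_2,\dots$ be independent with density $(\pi\cosh t)^{-1}$, which has mean $0$ and variance $\pi^2/4$. Let $\nu$ be the law of $(\rho/8)\xi$. We maintain a log-concave function $0<f_t\le1$ of finitely many coordinates, starting with $f_1=1$ and $W_1=\{0\}$. Let $c_t$ be the centroid of the measure $f_t\,d\nu$. It is finitely supported.

In round $t$, set $u_t=\mathbb P_tc_t$, $q_t=q_{W_t}(u_t)$ and $W_{t+1}=W_t+\spn\{q_t\}$. This costs two applications.

If $\dist(c_t,K_{t+1})\le\rho$, call the round good and set $f_{t+1}=f_t$. In this case $\|u_t-c_t\|\le\rho$, so $\dist(u_t,K_{t+1})\le2\rho$. Lemma \ref{lem:cut} gives $\|q_t\|\le2\rho+\delta\le3\rho$.

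Otherwise $K_{t+1}$ is separated from $c_t$ with a margin greater than $\rho$. As $K_{t+1}$ is bounded, we may truncate the separating vector. We obtain a finitely supported $g_t$ with $\|g_t\|\le1$ and $\ip{g_t}{x-c_t}\le-\rho$ for all $x\in K_{t+1}$. Set
\[ f_{t+1}(x)=f_t(x)\exp\big(-(1+\ip{g_t}{x-c_t}/\rho)_+\big). \]
By Gr\"unbaum's inequality, $\int f_t\,d\nu$ is multiplied by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.

Suppose that $n'$ rounds have not been good, and let $f$ be the current weight. We work in the finitely many coordinates on which $f$ depends. Let $\nu'$ be $\nu$ shifted by $\xd$. Since $\xd\in K_{t+1}$, each factor of $f$ satisfies
\[ \int(1+\ip{g_t}{x-c_t}/\rho)_+\,d\nu'(x)\le\tfrac18\,\E\ip{g_t}{\xi}_+\le\tfrac18 . \]
The first two derivatives of $\ln\cosh$ are bounded by $1$, and $\E\tanh\xi_1=0$. Shifting $\xi_1$ by $h$ therefore has Kullback--Leibler divergence at most $\min\{h^2,|h|\}$. Using \eqref{eq:Kfun} and $\min\{(s+t)^2,|s+t|\}\le2|s|+4t^2$, we get
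\[ {\rm KL}(\nu'\|\nu)\le64\sum_i\min\Big\{\frac{(\xd_i)^2}{\rho^2},\frac{|\xd_i|}{\rho}\Big\}\le64\Big(\frac{2\|x'\|_{\ell_1}}{\rho}+\frac{4\|x''\|^2}{\rho^2}\Big)\le384k . \]
Jensen's inequality now gives
\[ -\frac{n'}4\ge\ln\int f\,d\nu\ge\int\ln f\,d\nu'-{\rm KL}(\nu'\|\nu)\ge-\frac{n'}8-384k, \]
so $n'\le3072k$. After $3072k+\lceil9k/(\tau-1)^2\rceil$ rounds, Lemma \ref{lem:avg} shows that the average of the good points $u_t$ satisfies \eqref{eq:mor}.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Randomized methods}

To fit a hard problem into a class of compressible vectors, we need its dimension to be proportional to the number of applications. We use a square Gaussian matrix. Conditioning on the unobserved block is the hidden random matrix method; see \cite{BHSW20,DEM26}.

\begin{lemma}\label{lem:gauss}
Let $n\ge40$, let $G$ be an $n\times n$ standard Gaussian matrix, and let $b\in\R^n$ be a fixed unit vector. If a method returns $\xi$ after at most $n/10$ applications of $G$ and $G^T$, then $\|G\xi-b\|>1/(500\sqrt n)$ with probability at least $0.9$.
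\end{lemma}
\begin{proof}
We may fix the internal randomness of the method, and assume that $G$ is invertible. We maintain subspaces $V$ and $W$ with $GV\subset W$, such that $G$ is revealed on $V$ and $G^T$ on $W$. Initially $V=\{0\}$ and $W=\spn\{b\}$. There are two kinds of steps.

A \emph{left step} takes a unit vector $w\perp W$, reveals $G^Tw$ and adds $w$ to $W$. A \emph{right step} takes a unit vector $v\perp V$, reveals $Gv$ and adds $v$ to $V$. It then makes a left step with $w=\Pi_{W^\perp}Gv/\chi$, where $\chi=\|\Pi_{W^\perp}Gv\|$.

Each application can be simulated by at most one step, and one more right step ensures $\xi\in V$. So there are at most $n/8$ steps, and $d=n-\dim W$ always satisfies $d-2\ge0.8n$. By induction and rotation invariance, given the past, $\Pi_{W^\perp}G|_{V^\perp}$ is a standard Gaussian matrix.

Let $M=W\cap(GV)^\perp$, and define the following known subsets of $V^\perp$:
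\[ \mathcal P=\{G^Tz\mid z\in M,\ \ip zb=1\},\qquad\mathcal Q=\{G^Tz\mid z\in M,\ \ip zb=0\}. \]
We shall see that $\mathcal P$ stays nonempty, so that $\dim\mathcal Q=\dim W-\dim V-1$. Let $p$ be the element of least norm in $\mathcal P$. Initially $p=G^Tb$ and $\E\|p\|^2=n$. A left step enlarges $\mathcal P$, and so does not increase $\|p\|$.

Consider a right step, and mark the new objects by a prime. The variable $\chi^2$ is chi-squared with $d$ degrees of freedom. Moreover $G^Tw=\chi v+\zeta$, where $\zeta$ is standard Gaussian in $V'^\perp$ and independent of $\chi$. If $p=G^Tz$, then $z-\ip pvw/\chi\in M'$. Therefore
\[ p-\ip pvv-\frac{\ip pv}{\chi}\zeta\in\mathcal P' . \]
We may subtract from this vector its projection onto $\mathcal Q\cap v^\perp\subset\mathcal Q'$. That subspace is known before the step, and its codimension in $V'^\perp$ is at most $d+1$. Since $\E\chi^{-2}=1/(d-2)$, we have, given the past,
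\[ \E\|p'\|^2\le\|p\|^2-\ip pv^2+\frac{d+1}{d-2}\ip pv^2\le\Big(1+\frac3{0.8n}\Big)\|p\|^2 . \]
After the last step, therefore, $\E\|p\|^2\le2n$.

Let $u=\Pi_{V^\perp}G^{-1}b$. For $z\in M$ we have $\ip{G^Tz}{u}=\ip zb$. Hence $\ip pu=1$, and $u$ lies in the known space $F=(V+\mathcal Q)^\perp$ of dimension $d+1$. Since $b\in W$ and $GV\subset W$, we also have $\Pi_{W^\perp}Gu=0$. So $u$ spans the kernel of the conditionally Gaussian $d\times(d+1)$ matrix $\Pi_{W^\perp}G|_F$, and its direction is uniform in $F$. It follows that
\[ \E\|u\|^{-2}=\E\ip{p}{u/\|u\|}^2\le\E\frac{\|p\|^2}{d+1}\le3 . \]
Thus $\|u\|>1/10$ with probability at least $0.97$. By \cite{SST06}, ${\rm Prob}(\|G^{-1}\|\ge t\sqrt n)\le2.35/t$, and we take $t=50$. The lemma follows, because $\xi\in V$ implies
\[ \|u\|\le\|G^{-1}b-\xi\|\le\|G^{-1}\|\,\|G\xi-b\| . \]
\end{proof}

We use Kashin's theorem in the following form \cite{K77,LV10}. There is an absolute constant $C_K$ such that, for each $n$, some $n\times2n$ matrix $\Phi$ with orthonormal rows represents every $\xi\in\R^n$ as $\xi=\Phi z$ with $\|z\|_{\ell_\infty}\le C_K\|\xi\|/\sqrt n$.

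\begin{theorem}\label{thm:lowran}
Let $\dim Y=\infty$. There is an absolute constant $C_0\ge1$ with the following property. If $n\ge40$ and $\sigma_{2n}(a)>C_0\tau n\delta$, then $\Tr(\X(a),\delta)>n/10$.
\end{theorem}
\begin{proof}
Put $\sigma=\sigma_{2n}(a)$. For $j=1,\dots,2n$, let $a^{(j)}$ be the restriction of $a$ to the indices congruent to $j$ modulo $2n$. Since $a$ is nonincreasing,
\[ \|a^{(j)}\|^2\ge\sum_{l\ge1}a_{2nl}^2\ge\frac{\sigma^2}{2n}. \]
The vectors $\phi_j=a^{(j)}/\|a^{(j)}\|$ have disjoint supports, and $\sum_jz_j\phi_j\in\X(a)$ whenever $\|z\|_{\ell_\infty}\le\sigma/\sqrt{2n}$. Define $F:\ell_2\to\R^n$ by $Fx=\Phi(\ip{\phi_j}{x})_{j\le2n}$. Then $\|F\|\le1$, and $F\X(a)$ contains the ball of radius $c_1\sigma$, where $c_1=1/(\sqrt2\,C_K)$.

Identify $\R^n$ with a subspace of $Y$. With $G$ and $b$ as in Lemma \ref{lem:gauss} and $\kappa=c_1\sigma/20$, take
\[ A=\frac{GF}{3\sqrt n},\qquad\yd=\frac{\kappa b}{3\sqrt n}. \]
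We have $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. The variable $1/\|G^{-1}b\|$ is distributed as the distance of one row of $G$ from the span of the others, that is, as the modulus of a standard normal variable. So $\|G^{-1}b\|\le20$ with probability at least $0.95$. When both events occur, the pair is admissible and the data are exact.

A method with at most $n/10$ applications and success probability $2/3$ would therefore achieve \eqref{eq:mor} with overall probability at least $0.6$. But Lemma \ref{lem:gauss}, applied to $\xi=F\hat x/\kappa$, shows that with probability at least $0.9$,
\[ \|A\hat x-\yd\|=\frac{\kappa}{3\sqrt n}\|G\xi-b\|>\frac{c_1\sigma}{30000\,n}. \]
This is a contradiction for $C_0=\max\{1,30000/c_1\}$.
\end{proof}

\subsection{Deterministic methods}

We build the operator row by row while the method runs, in such a way that many of its columns remain equal. The solution is placed on those columns at the end. The determinant count in the proof is borrowed from online row sampling \cite{CMP16}.

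\begin{theorem}\label{thm:lowdet}
Let $\dim Y=\infty$, let $k,m\ge1$ satisfy $m\log_2(24k)\le k$, and put $M=a_1+\cdots+a_k$. For every deterministic method with at most $m-1$ applications, there are a finite rank operator with $\|A\|\le1$ and $\xd\in\X(a)$ such that the output for $\yd=A\xd$ satisfies
\[ \|A\hat x-\yd\|\ge\frac{M}{30\,k\sqrt m}. \]
\end{theorem}
\begin{proof}
Let $n=2k$, and let $\one\in\R^n$ be the vector of ones. The operator acts on the first $n$ coordinates only, so we regard all arguments of $A$ as vectors in $\R^n$. It has the form
\[ Ax=\frac12\sum_{t\ge0}\ip{b_t}{x}f_t,\qquad b_0=\frac{\one}{\sqrt n},\qquad\yd=\frac{M}{2\sqrt n}f_0, \]
with orthonormal $f_t\in Y$. We treat the output $\hat x$ as a last argument of $A$.

Let $V_0=\{0\}$. Whenever the method applies $A$ to a vector $v\notin V_{t-1}$, we make step $t$. We set $V_t=V_{t-1}+\spn\{v\}$ and choose a row $b_t\perp V_{t-1}$ as described below. We choose $f_t$ orthogonal to the earlier $f_j$ and to all earlier arguments of $A^*$. Every application is answered using the rows chosen so far. By the two orthogonality conditions, all answers agree with the final operator. There are at most $m$ steps.

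\emph{Choice of the rows.} We maintain a set $S\subset\{1,\dots,n\}$ and a positive semidefinite matrix $H=P_SHP_S$, where $P_S$ is the coordinate projection. Initially $S=\emptyset$, $H=0$ and $p_0=0$. Put $\omega=1/(2n)$. Step $t$ consists of four operations.
\begin{enumerate}
\item[(i)] Replace $H$ by $H+P_S/m$.
\item[(ii)] As long as $v_i^2>\ip{Hv}{v}+\omega\|v\|^2$ for some $i\notin S$ and $v\in V_t$, add $i$ to $S$ and add $e_ie_i^T$ to $H$.
\item[(iii)] Find $h\in V_t$ with $\ip{Hh}{v}=\ip{\one}{v}$ for all $v\in V_t$, and set $p_t=Hh$.
\item[(iv)] Set $b_t=(p_t-p_{t-1})/(7n)$, and replace $H$ by $H-b_tb_t^T$.
\end{enumerate}
After (ii) we have $H\succeq P_S/m$. For $v\in V_t$, summing over $i\in S$ and over $i\notin S$ gives $\|v\|^2\le(m+n)\ip{Hv}{v}+\frac12\|v\|^2$. Since $m\le n$,
\[ \|v\|^2\le4n\ip{Hv}{v},\qquad\ip{\one}{v}^2\le4n^2\ip{Hv}{v}\qquad\forall\,v\in V_t . \]
So $h$ exists and $\ip{Hh}{h}\le4n^2$. By the Cauchy--Schwarz inequality, $p_tp_t^T\preceq4n^2H$.

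We claim that $b_tb_t^T\preceq H/2$ just before (iv), so that $H$ stays positive semidefinite. If this held in step $t-1$, then the present $H$ dominates half of the matrix that defined $p_{t-1}$. Hence $p_{t-1}p_{t-1}^T\preceq8n^2H$, which is also true for $t=1$. The claim follows from $(2+2\sqrt2)^2/49<1/2$.

The row $b_t$ is supported in $S$. It is orthogonal to $V_{t-1}$, because $p_t$ and $p_{t-1}$ both represent $\ip{\one}{\cdot}$ on that space. The additions in (i) and (ii) total at most $2I$, so
\[ H+\sum_{t\ge1}b_tb_t^T\preceq2I . \]
In particular $\|A\|\le\sqrt3/2$.

\emph{The size of $S$.} Consider the determinant of the form $H+\omega I$ on $V_t$ in an orthonormal basis. It equals $1$ for $t=0$ and is at most $3^t$. Passing from $V_{t-1}$ to $V_t$ multiplies it by a Schur complement, which is at least $\omega$. Operation (i) does not decrease it. By the formula for rank one updates, each addition in (ii) multiplies it by more than $2$, and (iv) multiplies it by at least $1/2$. After $t\le m$ steps, therefore, $2^{|S|}(\omega/2)^t\le3^t$. This gives $|S|\le m\log_2(12n)\le k$.

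We can thus define $\xd\in\X(a)$ by placing $a_1,\dots,a_k$ on indices in $\{1,\dots,n\}\setminus S$. Then $\ip{b_t}{\xd}=0$ for $t\ge1$, and $A\xd=\yd$.

\emph{The discrepancy.} The output lies in the last space $V_t$, and $p_t=7n\sum_{j=1}^tb_j$. So $\lambda=\ip{\one}{\hat x}$ satisfies $\lambda^2\le49n^2m\sum_{j\ge1}\ip{b_j}{\hat x}^2$. It follows that
\[ 4\|A\hat x-\yd\|^2\ge\frac{(\lambda-M)^2}{n}+\frac{\lambda^2}{49n^2m}\ge\frac{M^2}{n+49n^2m}\ge\frac{M^2}{200\,k^2m}, \]
which proves the theorem.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D=\max\{\|a\|,4\delta\}$. Both $k_r$ and $k_d$ are at most $\lceil2D/\delta\rceil$. Theorem \ref{thm:ran} with $K=\ell_2$, $k=k_r$ and $\varepsilon=1/3$ gives the upper bound in \eqref{eq:ran}.

Splitting off the $k_d$ largest entries shows that every $\xd\in\X(a)$ satisfies \eqref{eq:Kfun} with $k=k_d$. This condition and the bound $\|\xd\|\le D$ are preserved by convex combinations. Theorem \ref{thm:det} with $K=\{\|x\|\le D\}$ gives the upper bound in \eqref{eq:det}, also for the convex hull.

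Next, suppose that $k\ge1$ and $\sigma_k(a)>k\delta/2$. With $n=\lfloor k/(2C_0\tau)\rfloor$ we have $\sigma_{2n}(a)\ge\sigma_k(a)>C_0\tau n\delta$. Theorem \ref{thm:lowran} gives
\begin{equation}\label{eq:low}
\Td(\X(a),\delta)\ge\Tr(\X(a),\delta)\ge k/C-1,
\end{equation}
where the case $n<40$ is absorbed in $C$. Taking $k=k_r-1$ proves the lower bound in \eqref{eq:ran}, which is trivial for $k_r=1$.

Finally let $k=k_d-1\ge1$. Either $\sigma_k(a)>k\delta/2$ and \eqref{eq:low} applies, or $M=a_1+\cdots+a_k>k^{3/2}\delta/2$. In the second case put
\[ m=\Big\lfloor\frac{k}{3600\,\tau^2\log_2(24k)}\Big\rfloor . \]
If $m\ge1$, then $M/(30k\sqrt m)>\tau\delta$, and Theorem \ref{thm:lowdet} gives $\Td(\X(a),\delta)\ge m$. This is trivially true for $m=0$ as well. Since $\log_2(24k)\le CL$, the lower bound in \eqref{eq:det} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:p}]
The weak $\ell_p$-ball is $\X(a)$ with $a_i=Di^{-1/p}$. Here $\sigma_k(a)$ is of order $Dk^{1/2-1/p}$, so $k_r$ is of order $(D/\delta)^{2p/(2+p)}$. The sum $a_1+\cdots+a_k$ is of order $Dk^{1-1/p}$, $D\ln(k+1)$ or $D$, according as $p>1$, $p=1$ or $p<1$. This gives $k_d$.

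The $\ell_p$-ball is contained in this class. It contains the class with $a_i=c_pDi^{-1/p}\ln^{-2/p}(i+1)$ for a small $c_p>0$, and for that class $k_r$ and $k_d$ differ from the values above only by logarithmic factors. For $a=(D,0,0,\dots)$ we have $k_d=\lceil(D/\delta)^{2/3}\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eta}]
Let $x\in\X$ and $v=\sum_{i\ge2}x_i^*$. Then $\|x\|^2\le(x_1^*)^2+x_1^*v\le(x_1^*+v/2)^2$, so $v/2\le\mathcal R_1(x)\le\mathcal R_\eta(x)\le R$. Hence $\sigma_k(x)^2\le x_{k+1}^*v\le4R^2/k$, and Theorem \ref{thm:ran} applies with $k=\lceil(2R/\delta)^{2/3}\rceil$.

Conversely, let $j$ be the largest integer with $j^{3/2}<R/(2\delta)$, and let $a$ consist of $2j$ entries $R/(2j)$ followed by zeros. Then $\X(a)\subset\X$ and $k_r(a,\delta)>j$, so \eqref{eq:ran} gives the lower bound.

For deterministic methods put $M=\min\{D,R/(1-\eta)\}$. The class $\X$ contains $\X((M,0,0,\dots))$, so \eqref{eq:det} gives the lower bound. Also $\|x\|_{\ell_1}\le\min\{R+D,R/(1-\eta)\}\le2M$ on $\X$. Theorem \ref{thm:det} with $x''=0$ and $k=\lceil(2M/\delta)^{2/3}\rceil$ gives the upper bound.
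\end{proof}

\begin{remark}
Three questions remain open: the exact powers of $L$ in Theorem \ref{thm:main}; whether the exponent $2p/(2+p)$ for $p<1$ can be attained with polynomial auxiliary work; and whether it can be attained when $\hat x$ itself is required to lie in the non-convex class.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BT09} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

\bibitem{B92} A. Blum, Learning Boolean functions in an infinite attribute space, \emph{Mach. Learn.} 9 (1992), 373--386.

\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, \emph{Proc. COLT}, 2020.

\bibitem{CMP16} M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, \emph{Proc. APPROX/RANDOM}, 2016.

\bibitem{DT08} A. Dalalyan and A. B. Tsybakov, Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity, \emph{Mach. Learn.} 72 (2008), 39--61.

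\bibitem{DFL08} I. Daubechies, M. Fornasier and I. Loris, Accelerated projected gradient method for linear inverse problems with sparsity constraints, \emph{J. Fourier Anal. Appl.} 14 (2008), 764--792.

\bibitem{DEM26} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{DMMM26} M. Derezi\'nski, M. W. Mahoney, R. A. Meyer and C. Musco, From smoothed analysis to backward error: the power of adaptive perturbations, arXiv:2611.18545.

\bibitem{DKPP22} I. Diakonikolas, D. M. Kane, A. Pensia and T. Pittas, Streaming algorithms for high-dimensional robust statistics, \emph{Proc. ICML}, 2022.

\bibitem{DH19} L. Ding and W. Han, $\alpha\ell_1-\beta\ell_2$ regularization for sparse recovery, \emph{Inverse Problems} 35 (2019), 125009.

\bibitem{DH20} L. Ding and W. Han, A projected gradient method for $\alpha\ell_1-\beta\ell_2$ sparsity regularization, arXiv:2007.15263.

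\bibitem{DHL19} Y. Dong, S. B. Hopkins and J. Li, Quantum entropy scoring for fast robust mean estimation and improved outlier detection, \emph{Proc. NeurIPS}, 2019.

\bibitem{FG18} J. Flemming and D. Gerth, Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization, \emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94.

\bibitem{G13} S. Gerchinovitz, Sparsity regret bounds for individual sequences in online linear regression, \emph{J. Mach. Learn. Res.} 14 (2013), 729--769.

\bibitem{G15} C. Guzm\'an, Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, \emph{Proc. COLT}, 2015.

\bibitem{JLT20} A. Jambulapati, J. Li and K. Tian, Robust sub-Gaussian principal component analysis and width-independent Schatten packing, \emph{Proc. NeurIPS}, 2020.

\bibitem{K77} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41 (1977), 334--351.

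\bibitem{LW94} N. Littlestone and M. K. Warmuth, The weighted majority algorithm, \emph{Inform. and Comput.} 108 (1994), 212--261.

\bibitem{L26} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.

\bibitem{LV07} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{LV10} Y. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, \emph{IEEE Trans. Inform. Theory} 56 (2010), 3491--3501.

\bibitem{M23} T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn and D. P. Woodruff, Optimal sketching bounds for sparse linear regression, arXiv:2304.02261.

\bibitem{MBGM26} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an and M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880.

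\bibitem{N92} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.

\bibitem{O26} Y. Ouyang, An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball, arXiv:2609.10314.

\bibitem{SST06} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, \emph{SIAM J. Matrix Anal. Appl.} 28 (2006), 446--476.

\bibitem{S26} O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

\end{thebibliography}

\end{document}
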